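# Exact Minimax Rates for De-Biased Machine Learning under Effective Dimension Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Newey and Singh estimate a linear functional of a high-dimensional regression with two Dantzig selectors, one for the regression and one for the Riesz representer. Their guarantee is stated through the $\ell_1$ norms and "effective dimensions" of these two nuisance parameters. We determine the minimax rate under such constraints, including all logarithmic factors. With bounded $\ell_1$ norms, their product rate is optimal. When one nuisance is dense, root-$n$ estimation is possible if and only if the other has effective dimension $O(\sqrt n/\log^{3/2}p)$, which is strictly below the familiar threshold $\sqrt n/\log p$. The $\ell_1$ bounds themselves can be dropped for sub-Gaussian dictionaries. The product rate is then no longer optimal, and we give an estimator that is.

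**Keywords:** minimax lower bounds, Riesz representer, Dantzig selector, double sparsity robustness

## 1. Introduction

The error of a de-biased estimator has two parts: a sampling error of order $n^{-1/2}$, and a remainder bounded by the product $r_\beta r_\rho$ of the rates for learning the regression and the Riesz representer. In standard sparse models the product is pessimistic. The optimal remainder there is the square of the faster rate, and root-$n$ estimation requires one nuisance to have sparsity $O(\sqrt n/\log p)$ (Cai and Guo, 2017; Javanmard and Montanari, 2018).

Chernozhukov, Newey and Singh (2022), henceforth CNS, replace sparsity and eigenvalue conditions with one quantity, the effective dimension. If both nuisances have bounded $\ell_1$ norm, they obtain root-$n$ inference when either effective dimension is $o(\sqrt n/\log^{3/2}p)$. They suggest that this is sharp apart from logarithms. Three features of their result look improvable: the product, the exponent $3/2$, and the $\ell_1$ bounds.

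We settle all three by showing that the minimax rate is

$$
\frac1{\sqrt n}+\min\Big\{r_\beta r_\rho,\ \ \sqrt{\log p}\,(r_\beta\wedge r_\rho)^2,\ \ (B_\beta\wedge B_\rho)\sqrt{\tfrac{\log p}{n}}\Big\},
$$

where $B_\beta,B_\rho$ are the $\ell_1$ radii, possibly infinite. The consequences and limitations are as follows.

1. With bounded radii, the CNS estimator is rate optimal for every pair of effective dimensions, however unequal.
2. The exponent $3/2$ is necessary. This holds for one coefficient in a correctly specified Gaussian model, and for an average treatment effect with a bounded dictionary.
3. The CNS estimator attains the product rate with no $\ell_1$ bound and no eigenvalue condition.
4. Without $\ell_1$ bounds, a different estimator can beat the product rate by a power of $n$. One nuisance may be arbitrary, and the linear model may be misspecified.
5. The upper bounds concern regular functionals and sub-Gaussian dictionaries. The estimator in item 4 is tuned to the class and need not run in polynomial time. The lower bound assumes that the faster nuisance rate is at most $(\log p)^{-2}$.

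Section 2 defines the problem and previews the arguments. Section 3 constructs the least favorable designs. Section 4 gives the estimators and the main theorem. Appendix A discusses related work, Appendix B collects standard tools, and Appendices C and D contain the proofs.

## 2. Overview of target functionals, effective dimension, and rates

### 2.1. Target functionals

We observe $n$ independent copies of $W$, which contains an outcome $Y$ and regressors $X$. Let $b=b(X)\in\mathbb R^p$ be a dictionary and let $\gamma\mapsto m(W,\gamma)$ be linear. Write

$$
G=\mathrm E\,bb',\qquad \|t\|_G=\sqrt{t'Gt},\qquad \xi_\beta=Yb,\qquad \xi_\rho=m(W,b).
$$

**Definition 1 (Target parameter).** Let $\beta_0$ and $\rho_0$ be minimal $\ell_1$-norm solutions of $G\beta=\mathrm E\xi_\beta$ and $G\rho=\mathrm E\xi_\rho$. The target is $\theta_0=\mathrm E\,m(W,b'\beta_0)=\rho_0'G\beta_0$.

Thus $b'\beta_0$ is the best linear predictor of $Y$, and $b'\rho_0$ is the Riesz representer on the span of $b$. We write $(\xi,t_0)$ for either $(\xi_\beta,\beta_0)$ or $(\xi_\rho,\rho_0)$.

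**Example 1 (Regression coefficient).** Let $b=X=(D,Z')'$ and $m(W,\gamma)=\partial_d\gamma(X)$. Then $\theta_0$ is the coefficient on $D$.

**Example 2 (Average treatment effect).** Let $b=(D,Z')'$ with $D\in\{-1,1\}$, and let $m(W,\gamma)=\{\gamma(1,Z)-\gamma(-1,Z)\}/2$. Under unconfoundedness and a linear regression function, $\theta_0$ is half the average treatment effect.

Fix $\kappa\ge4$. We use the following moment condition.

**SG.** *We have $\max_jG_{jj}\le\kappa^2$. For all $t\in\mathbb R^p$ and both choices of $\xi$, $\|b't\|_{\psi_2}\le\kappa\|t\|_G$ and $\|\xi't\|_{\psi_1}\le\kappa\|t\|_G$.*

The matrix $G$ may be singular. Since $|\mathrm E\xi't|\le\kappa\|t\|_G$, the solution $t_0$ exists and $\|t_0\|_G\le\kappa$.

Throughout, $n$ is sufficiently large and

$$
n^3\le p\le\exp(n^{1/10}),\qquad \lambda:=\sqrt{(\log p)/n}.
$$

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

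### 2.2. Effective dimension and the model

**Definition 2 (Effective dimension, from CNS).** For $\nu>0$, let

$$
S(t,\nu)=\{\delta:\|G\delta\|_\infty\le\nu,\ \|t+\delta\|_1\le\|t\|_1\},\qquad s(t;\nu)=\sup_{\delta\in S(t,\nu)}\|\delta\|_G^2/\nu^2 .
$$

We abbreviate $s(t)=s(t;\lambda)$.

Convexity and Hölder's inequality give, for $\nu\ge\lambda$,

$$
S(t,\lambda)\subset S(t,\nu)\subset(\nu/\lambda)S(t,\lambda),\qquad s(t)\le2\|t\|_1/\lambda. \tag{2.1}
$$

CNS use a noise level $\nu\asymp B\lambda$, where $B$ bounds both $\ell_1$ norms. We take their scaling matrices to be the identity. For bounded $B$, (2.1) shows that their effective dimension and $s(t)$ agree up to constants.

**Definition 3 (Model and minimax rate).** Given $s_\beta,s_\rho,B_\beta,B_\rho\in[2,\infty]$, let $\mathcal P$ contain all laws of $(Y,b,m(W,b))$ that obey SG and

$$
s(\beta_0)\le s_\beta,\quad s(\rho_0)\le s_\rho,\quad \|\beta_0\|_1\le B_\beta,\quad \|\rho_0\|_1\le B_\rho .
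$$

For a family $\mathcal Q$ of laws, $\mathcal R(\mathcal Q)$ is the infimum of the numbers $r$ for which some estimator satisfies $\sup_{P\in\mathcal Q}\mathrm P(|\hat\theta-\theta_0|>r)\le1/4$.

Define the nuisance rates and the remainder by

$$
r_\beta^2=\min\{s_\beta\lambda^2,B_\beta\lambda,1\},\qquad r_\rho^2=\min\{s_\rho\lambda^2,B_\rho\lambda,1\},
$$

$$
\Delta=\min\big\{r_\beta r_\rho,\ \sqrt{\log p}\,(r_\beta\wedge r_\rho)^2,\ (B_\beta\wedge B_\rho)\lambda\big\}.
$$

### 2.3. Informal preview of the results

A confounder built from $k$ unknown controls cannot be detected if its coefficients are $\tau\lesssim\lambda$ in one nuisance and a small multiple of $\lambda$ in the other. It shifts $\theta_0$ by about $k\tau\lambda$. In an orthonormal design the first nuisance has effective dimension about $k\tau/\lambda$, because its $\ell_1$ mass can be regrouped into that many coefficients of size $\lambda$. The shift is therefore about $s\lambda^2$.

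We add controls that forbid this regrouping. A dictionary of size $p$ has room for a net of the sphere in dimension $c\log p$. Sup-norm constraints against such a net control the Euclidean norm of a block of $c\log p$ coefficients, at a cost of one unit of effective dimension. This allows $k\asymp s\log p$ and $\tau\asymp n^{-1/2}$, so the shift becomes $s\lambda^2\sqrt{\log p}$.

No sub-Gaussian design is worse. We show that the set $S(t,\lambda)$ always lies in the convex hull of $O(s\log p)$-sparse vectors of prediction norm $O(\sqrt s\lambda)$, up to the kernel of $G$. It then suffices to make the error in the other nuisance nearly orthogonal to all such vectors.

## 3. Least favorable designs

### 3.1. A factor design for the controls

Fix an integer $1\le k\le\lambda^{-2}$ and put

$$
q=\lceil p^{1/2}\rceil,\qquad g=\lfloor(\log p)/20\rfloor,\qquad \phi=1/(1+k\lambda).
$$

The latent variables are factors $F_0$ and $F=(F_1,\dots,F_k)'$, and one idiosyncratic term $U$ for each control. They are i.i.d. standard normal in the *Gaussian design*, and i.i.d. uniform on $\{-1,1\}$ in the *bounded design*.

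Split $\{1,\dots,k\}$ into $\lceil k/g\rceil$ blocks $I$ of size at most $g$. Let $\mathcal N_I$ be a $1/4$-net of the unit sphere of $\mathbb R^I\subset\mathbb R^k$ that contains the coordinate vectors, with $|\mathcal N_I|\le9^g+g\le p^{1/8}$. For $u\in\mathcal N_I$, set $T_u=u'F$ in the Gaussian design and $T_u=\operatorname{sign}(u'F)$ in the bounded design, with $\operatorname{sign}(0)=0$.

The vector $Z$ contains *signal controls* and *test controls*:

$$
Z_{ij}=\phi F_0+F_i+U_{ij}\quad(i\le k,\ j\le q),\qquad Z_{uj}=T_u+U_{uj}\quad\Big(u\in\bigcup_I\mathcal N_I,\ j\le q\Big).
$$

Since $k\le p^{1/3}$, there are at most $4p^{23/24}$ of these. We add pure noise controls until $Z$ has dimension $p-1$.

A *weight array* is a nonnegative $k\times q$ array $w$ with unit row sums. We regard it as a coefficient vector on $Z$ supported on the signal controls.

**Lemma 1 (Effective dimension in the factor design).** *In either design, let $D=Z'\pi+\varepsilon$, where $\pi$ is supported on the signal controls and $\|\pi\|_1\le k\lambda$. Suppose $\varepsilon$ has mean zero given the latent variables and variance $\sigma^2\in[1/2,1]$. Let $b=(D,Z')'$ and $t=(t_D,\tau w)$, where $w$ is a weight array and $|\tau|\le\lambda$. Then, for an absolute constant $C$,*

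$$
s(t)\le C\Big(\frac kg+\frac{k\tau^2}{\lambda^2}+\frac g{\phi^2}\Big).
$$

The second term is quadratic in $\tau/\lambda$, whereas in an orthonormal design it would be linear.

### 3.2. Lower bound for a regression coefficient

**Theorem 1 (Lower bound).** *If $r_\beta\wedge r_\rho\le(\log p)^{-2}$, then*

$$
\mathcal R(\mathcal P)\ge c\,(n^{-1/2}+\Delta).
$$

*The bound holds on a subfamily of Example 1 in which $(Y,D,Z)$ is Gaussian, the law of $Z$ is known, and all eigenvalues of $G$ are at least $1/4$.*

Thus the loss relative to standard sparse models is not caused by misspecification or by small eigenvalues.

### 3.3. Lower bound for an average treatment effect

CNS are mainly interested in bounded dictionaries. Their bound for a dense representer is sharp there too.

**Theorem 2 (Bounded dictionary).** *Let $\sqrt n/\log^{3/2}p\le s\le1/\lambda$. There is a family $\mathcal Q$ in Example 2 with $|Y|\le2$, $\|b\|_\infty\le3$, propensity scores in $[1/4,3/4]$, $\mathrm E[Y\mid X]=b'\beta_0$, $\|\beta_0\|_1\vee\|\rho_0\|_1\le2$ and $s(\beta_0)\le s$, such that*

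$$
\sqrt n\,\mathcal R(\mathcal Q)\ge c\Big(\frac{s\log^{3/2}p}{\sqrt n}\Big)^{1/2}.
$$

## 4. Estimation at the minimax rate

### 4.1. Estimators

We use three disjoint folds of size $N=\lfloor n/3\rfloor$. Let $\hat G$ and $\hat M$ be the first-fold averages of $bb'$ and $\xi$.

**Definition 4 (Generalized Dantzig selector, from CNS).** For a sufficiently large constant $A$, the generalized Dantzig selector (GDS) $\hat t$ minimizes $\|t\|_1$ subject to $\|\hat Gt-\hat M\|_\infty\le A\lambda$. It is zero if the constraint is infeasible.

**Definition 5 (Balancing learner of order $k$).** Fix sufficiently small constants $c_1,c_2$. If $\sqrt k\lambda>c_1$, put $\tilde t=0$. Otherwise, for each set of $k$ coordinates, consider the vectors supported on that set with the seminorm $(u'\hat Gu)^{1/2}$. Choose a $1/2$-net of their unit ball with at most $5^k$ points. Let $\mathcal U$ contain all these net points and their negatives.

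Set $\Lambda=2k\log p$, $\eta=c_2\sqrt{\Lambda/N}$ and $Q_1=v_1=0$. Pass through the second fold, indexed by $i=1,\dots,N$, and compute

$$
u_i=\frac{\sum_{u\in\mathcal U}u\,e^{\eta u'Q_i}}{\sum_{u\in\mathcal U}e^{\eta u'Q_i}},\qquad Q_{i+1}=Q_i+\xi(W_i)-b(X_i)b(X_i)'v_i,\qquad v_{i+1}=v_i+\frac\eta\Lambda u_i .
$$

The output is $\tilde t=N^{-1}\sum_{i\le N}v_i$.

**Definition 6 (De-biased estimator).** Given $(\beta,\rho)$, let $\hat\theta(\beta,\rho)$ be the third-fold average of $m(W,b)'\beta+\rho'b\,(Y-b'\beta)$.

### 4.2. The minimax rate: Main result

**Theorem 3 (Exact minimax rate).** *For every $P\in\mathcal P$, each of the following holds with probability at least $3/4$.*

*(i) With the GDS for both nuisances,*
$$|\hat\theta(\hat\beta,\hat\rho)-\theta_0|\le C(n^{-1/2}+r_\beta r_\rho).$$

*(ii) With $\tilde\rho$ of order $k=\lceil80\kappa^2r_\beta^2\lambda^{-2}\log p\rceil$,*
$$|\hat\theta(\hat\beta,\tilde\rho)-\theta_0|\le C(n^{-1/2}+\sqrt{\log p}\,r_\beta^2).$$

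*(iii) With $\tilde\rho$ of order $1$,*
$$|\hat\theta(\hat\beta,\tilde\rho)-\theta_0|\le C(n^{-1/2}+B_\beta\lambda).$$

*The same statements hold with $\beta$ and $\rho$ exchanged. Consequently, if $r_\beta\wedge r_\rho\le(\log p)^{-2}$, then*

$$
\mathcal R(\mathcal P)\asymp n^{-1/2}+\Delta .
$$

The proof works for any fixed confidence level and for any folds of size proportional to $n$. Part (i) therefore also covers the cross-fitted estimator of CNS.

**Corollary 1 (Optimality of the product rate).** *Let $B_\beta=B_\rho=B<\infty$ be fixed. For all $s_\beta,s_\rho$, we have $\mathcal R(\mathcal P)\asymp n^{-1/2}+r_\beta r_\rho$, with constants depending on $\kappa$ and $B$.*

**Corollary 2 (Sharp threshold for double sparsity robustness).** *Let $s_\rho=\infty$, and let $B_\beta,B_\rho\in[2,\infty]$ vary arbitrarily with $n$. Then*

$$
\mathcal R(\mathcal P)=O(n^{-1/2})\quad\Longleftrightarrow\quad s_\beta=O\big(\sqrt n/\log^{3/2}p\big).
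$$

*The same holds with $\beta$ and $\rho$ exchanged.*

The threshold does not depend on the radii. Bounding the $\ell_1$ norm of the dense nuisance therefore does not enlarge the root-$n$ region.

### 4.3. Properties of GDS estimators

**Theorem 4 (GDS without an $\ell_1$ bound).** *Assume SG and put $r_0^2=\min\{s(t_0)\lambda^2,1\}$. With probability at least $1-2/p$, we have $\|\hat t\|_1\le\|t_0\|_1$ and*

$$
\|\hat t-t_0\|_G\le Cr_0 .
$$

*On the same event, $\hat t-t_0=\delta_1+\delta_2$ with $\delta_1\in C\,S(t_0,\lambda)$, $\|\delta_2\|_G\le Cr_0$ and $\|\delta_2\|_1\le Cr_0^2/\lambda$.*

This replaces the noise level $B\lambda$ of CNS by $\lambda$. To describe the restricted set, define

$$
\mathcal B_k=\{u:\|u\|_0\le k,\ \|u\|_G\le1\},\qquad \|z\|_{(k)}=\sup_{u\in\mathcal B_k}u'Gz .
$$

**Lemma 2 (Sparse hull of the restricted set).** *Suppose $\max_jG_{jj}\le\kappa^2$, $s\ge\max\{1,s(t)\}$ and $k\ge40\kappa^2s\log p$. Then for all $\delta\in S(t,\lambda)$ and $z\in\mathbb R^p$,*

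$$
|z'G\delta|\le4\sqrt s\,\lambda\,\|z\|_{(k)} .
$$

### 4.4. Properties of the balancing learner

**Lemma 3 (Population balance without sparsity).** *Assume SG. Outside a first-fold event of probability at most $1/p$, and conditionally on the first fold, the balancing learner of order $k$ obeys*

$$
\mathrm E\|\tilde t\|_G^2\le C,\qquad \mathrm E\|\tilde t-t_0\|_{(k)}\le C\sqrt k\,\lambda .
$$

Nothing beyond SG is assumed about $t_0$, and $\tilde t$ need not be consistent.

## Appendix A. Related work

### A.1. Lower bounds in sparse models

Cai and Guo (2017) establish the rate $n^{-1/2}+s\log p/n$ for a coefficient in a well-conditioned sparse model. Javanmard and Montanari (2018), Bellec and Zhang (2022), and Bradic, Fan and Zhu (2022) study the role of the smaller of the two sparsities. Bradic, Chernozhukov, Newey and Zhu (2019) prove a lower bound equal to the square of the faster rate under approximate sparsity. They also dispense with $\ell_1$ bounds under eigenvalue conditions. Armstrong, Kolesár and Kwon (2020) obtain the rate $B\lambda$ for a coefficient under an $\ell_1$ constraint.

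On $\mathcal P$, the usual sparse constructions give the lower bound $n^{-1/2}+(r_\beta\wedge r_\rho)^2$. Theorem 1 improves on this by a factor of up to $\sqrt{\log p}$, and Theorem 3 shows that no further improvement is possible. Our $\chi^2$ calculation follows the mixture method of Ren et al. (2015) and Cai and Guo (2017). The new ingredient is the design in Lemma 1.

### A.2. Optimality of de-biased estimation

Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) show that product rates are optimal over $L^2$ balls around given pilot estimates. For learner classes with controlled local Rademacher complexity, Gu, Yin, Cai and Fan (2026) and Gu (2026) improve on the product rate. Hu and Simchi-Levi (2026) give a matching lower bound. Without approximation error, their remainder is the square of the smaller critical radius.

These results do not determine $\mathcal R(\mathcal P)$. An effective dimension constraint depends on the unknown $G$, and it is stated through the error of one estimator rather than the complexity of a given class.

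### A.3. Techniques

Lemma 4 below passes from sparse to general vectors by Maurey's argument, as in Oliveira (2016). Van de Geer (2018) compares the Lasso with its noiseless version, a device we also use. The proof of Lemma 2 was suggested by the random walk on faces of Lovett and Meka (2015), and uses the standard smoothing of the sup norm by a norm of logarithmic order.

Balancing against possible regression errors appears in Athey, Imbens and Wager (2018), Hirshberg and Wager (2021), and Chernozhukov, Newey, Singh and Syrgkanis (2020). Definition 5 is a stochastic saddle-point method of the kind studied by Nemirovski et al. (2009).

## Appendix B. Notation and preliminaries

For random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(P)$. Also $\|V\|_{\psi_j}=\inf\{a>0:\mathrm E\exp(|V/a|^j)\le2\}$. The first two groups of facts below are in Vershynin (2018).

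**Concentration and nets.** We have $\|V\tilde V\|_{\psi_1}\le\|V\|_{\psi_2}\|\tilde V\|_{\psi_2}$. If $\|V\|_{\psi_1}\le a$, then $\mathrm Ee^{\eta(V-\mathrm EV)}\le e^{C\eta^2a^2}$ for $|\eta|a\le c$. By Bernstein's inequality, an average of $N$ copies of $V$ is within $Ca(\sqrt{x/N}+x/N)$ of its mean with probability at least $1-2e^{-x}$. A $d$-dimensional unit ball or sphere has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$.

**Maurey's argument.** Each $t$ is the mean of a random vector $t^*$ with $\|t^*\|_0\le d$ and $\mathrm E\|t^*\|_G\le\|t\|_G+\kappa\|t\|_1/\sqrt d$. To obtain it, average $d$ independent draws of $\|t\|_1\operatorname{sign}(t_j)e_j$, choosing $j$ with probability $|t_j|/\|t\|_1$.

**Le Cam's method.** Suppose $P_0\in\mathcal Q$ has $\theta_0=0$. Consider a mixture of $n$-fold products of laws in $\mathcal Q$, each with $|\theta_0|\ge\vartheta$. If its total variation distance from $P_0^n$ is below $1/2$, then $\mathcal R(\mathcal Q)\ge\vartheta/2$. For large $n$ it suffices that the $\chi^2$ divergence tends to zero.

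**Gaussian likelihood ratios.** Let $L,\tilde L$ be the densities of $N(0,I+H)$ and $N(0,I+\tilde H)$ relative to $N(0,I)$, where $H,\tilde H$ have operator norm below one. Direct integration gives $\mathrm E_{N(0,I)}L\tilde L=\det(I-H\tilde H)^{-1/2}$.

## Appendix C. Proofs for Section 3

### C.1. Proof of Lemma 1

In both designs, $\mathrm ET_u=0$, $\|T_u\|\le1$, $T_{e_i}=F_i$ and $\langle T_u,u'F\rangle\ge1/2$. In the bounded design the last claim follows from $\mathrm E(u'F)^4\le3$, which gives $\mathrm E|u'F|\ge3^{-1/2}$. The net property then yields

$$
\max_{u\in\mathcal N_I}\langle T_u,x'F\rangle\ge\|x\|_2/4\qquad(x\in\mathbb R^I). \tag{C.1}
$$

Since $s(-t)=s(t)$, assume $\tau\ge0$. Fix $\delta=(\delta_D,\delta_Z)\in S(t,\lambda)$.

**Step 1 (Removing $D$).** Write $b'\delta=\delta_D\varepsilon+f$, where $f=Z'(\delta_Z+\delta_D\pi)$. The identity $\sigma^2\delta_D=\langle b'\delta,D-Z'\pi\rangle$ gives $|\delta_D|\le2\lambda/\phi$. Hence $\|\delta\|_G^2\le4\lambda^2/\phi^2+\|f\|^2$. The inner product of $f$ with any control is at most $\lambda$ in absolute value.

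Let $d=(d_{ij})$ be the coefficients of $f$ on the signal controls, and let $z$ be its remaining coefficients. Put $y=\tau w+d$. The constraint $\|t+\delta\|_1\le\|t\|_1$ implies

$$
\|y\|_1+\|z\|_1\le k\tau+|\delta_D|(1+\|\pi\|_1)\le k\tau+2\lambda/\phi^2. \tag{C.2}
$$

**Step 2 (Averaging over replicates).** Since $\phi^{-2}\le4k$, (C.2) gives $\|d\|_1+\|z\|_1\le10k\lambda\le q\lambda$. Average the constraints for $Z_{uj}$, and those for $Z_{ij}$, over $j$. The idiosyncratic terms contribute at most $\lambda$, so

$$
|\langle f,T_u\rangle|\le2\lambda,\qquad |\langle f,\phi F_0+F_i\rangle|\le2\lambda .
$$

We have $\langle f,U_{ij}\rangle=d_{ij}$ and $\langle f,F_0\rangle=\phi\sum_{ij}d_{ij}$. Therefore

$$
|\langle f,F_i\rangle|\le2\lambda,\qquad |d_{ij}|\le3\lambda,\qquad \Big|\sum_{ij}d_{ij}\Big|\le4\lambda/\phi^2. \tag{C.3}
$$

Let $y^-$ be the negative part of $y$, so that $\|y\|_1=k\tau+\sum_{ij}d_{ij}+2\|y^-\|_1$. By (C.2) and (C.3),

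$$
2\|y^-\|_1+\|z\|_1\le6\lambda/\phi^2. \tag{C.4}
$$

**Step 3 (Bounds within a block).** Let $y_I$ denote the rows of $y$ in block $I$, and $z_I$ the coefficients on the test controls of that block. Put

$$
\omega_I=\|y_I^-\|_1+\|z_I\|_1,\qquad x_i=\sum_jd_{ij},\qquad \mu_i=\sum_j|d_{ij}|.
$$

The part of $f$ that depends on $(F_i)_{i\in I}$ is $x_I'F$ plus a term of norm at most $\|z_I\|_1$. The rest of $f$ is centered and independent of these factors. By (C.1) and Bessel's inequality,

$$
\|x_I\|_2\le8\lambda+4\|z_I\|_1,\qquad \Big(\sum_{i\in I}\langle f,F_i\rangle^2\Big)^{1/2}\le\|x_I\|_2+\|z_I\|_1. \tag{C.5}
$$

Also $\mu_i\le\sum_j|y_{ij}|+\tau=x_i+2\tau+2\sum_jy_{ij}^-$. Hence

$$
\|\mu_I\|_2\le8\lambda+4\omega_I+2\tau\sqrt{|I|}. \tag{C.6}
$$

**Step 4 (Summing over blocks).** Expanding one copy of $f$ in the controls gives

$$
\|f\|^2\le\phi^2\Big(\sum_{ij}d_{ij}\Big)^2+\lambda\|z\|_1+\sum_I\Gamma_I,\qquad \Gamma_I=\sum_{i\in I}\Big(x_i\langle f,F_i\rangle+\sum_jd_{ij}^2\Big).
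$$

The first two terms total at most $22\lambda^2/\phi^2$. If $\omega_I\le\lambda$, then (C.5) and (C.6) give $\Gamma_I\le C(\lambda^2+|I|\tau^2)$. If $\omega_I>\lambda$, then (C.3), (C.6) and $\tau\le\lambda$ give

$$
\Gamma_I\le5\lambda\|\mu_I\|_1\le5\lambda\sqrt g\,\|\mu_I\|_2\le70g\lambda\omega_I .
$$

By (C.4), $\sum_I\omega_I\le6\lambda/\phi^2$. Thus $\|f\|^2\le C(\lceil k/g\rceil\lambda^2+k\tau^2+g\lambda^2/\phi^2)$. ∎

### C.2. Proof of Theorem 1

**Step 1 (The parametric term).** Let $X\sim N(0,I)$ and $Y\mid X\sim N(\theta_0D,1)$, with $\theta_0\in\{0,n^{-1/2}/4\}$. Both nuisances are multiples of $e_1$, with effective dimension at most $2$ and $\ell_1$ norm at most $1$. The two sample laws have Kullback–Leibler divergence $1/32$. By Pinsker's inequality and Le Cam's method, $\mathcal R(\mathcal P)\ge cn^{-1/2}$.

Label the nuisances $1$ and $2$ so that $r_1\le r_2$, and put $\bar s_i=r_i^2/\lambda^2$. If $\bar s_1<\log^2p$, then $\Delta\le(\log p)^{7/2}/n\le n^{-1/2}$ and we are done. Assume from now on that $\bar s_1\ge\log^2p$.

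**Step 2 (The family).** Let $c_0\le1/5$ be a small absolute constant, and set

$$
K=\min\{\bar s_2,\ \bar s_1\log p,\ B_1^2/r_1^2\},\qquad k=\lfloor c_0K\rfloor,\qquad a_1=c_0\lambda\sqrt{\bar s_1/K},\qquad a_2=c_0\lambda .
$$

Since $r_1^2\le B_1\lambda$, we have $\bar s_1\le K\le\lambda^{-2}$. In the original labels, write $a=(a_\beta,a_\rho)'$.

Use the Gaussian design. Let $\bar w$ be the array with all entries $1/q$. Let $w$ be either $\bar w$ or a *vertex*, meaning a weight array with a single one in each row. Put $v=w-\bar w$. Its rows sum to zero, so $Z'v=\sum_{ij}v_{ij}U_{ij}$. Define $P_w$ by

$$
(Y,D)'=a\,Z'w+(\varepsilon_Y,\varepsilon)',\qquad (\varepsilon_Y,\varepsilon)'\sim N\big(0,\ I-\|v\|_2^2\,aa'\big),
$$

with errors independent of the latent variables. This covariance matrix is valid because $\|v\|_2^2\|a\|_2^2\le k\|a\|_2^2\le2c_0^3$. With $\sigma^2=1-a_\rho^2\|v\|_2^2\ge3/4$, we find

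$$
\theta_0=-\frac{a_\beta a_\rho\|v\|_2^2}{\sigma^2},\qquad \beta_0=\Big(\theta_0,\ \frac{a_\beta}{\sigma^2}w\Big),\qquad \rho_0=\frac1{\sigma^2}(1,\,-a_\rho w).
$$

Thus $\theta_0=0$ at $\bar w$. At every vertex $\|v\|_2^2=k(1-1/q)$, so

$$
|\theta_0|\ge c\lambda^2\sqrt{\bar s_1K}=c\min\{r_1r_2,\ r_1^2\sqrt{\log p},\ B_1\lambda\}\ge c\Delta .
$$

**Step 3 (Membership in $\mathcal P$).** We have $\|Z'w\|^2\le\phi^2k^2+2k\le3\lambda^{-2}$, so $Y$ and $D$ have variance at most $2$. Each control has variance at most $3$. Also $|m(W,b)'t|=|t_D|\le\|t\|_G/\sigma$. As the variables are Gaussian, SG holds with $\kappa=4$.

Each control has its own idiosyncratic term, so $\mathrm EZZ'\succeq I$. With $\pi=a_\rho w$, which satisfies $\|\pi\|_2^2\le1/4$,

$$
\|t\|_G^2\ge t_D^2/2+\|t_Z+t_D\pi\|_2^2\ge\|t\|_2^2/4 .
$$

Nuisance $i$ has the form required by Lemma 1, with $|\tau_i|\le2a_i\le\lambda$. The three terms of that lemma satisfy

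$$
\frac kg\le40c_0\bar s_1,\qquad \frac{k\tau_i^2}{\lambda^2}\le4c_0^3\bar s_i,\qquad \frac g{\phi^2}\le\log p+\bar s_1r_1^2\log^3p\le\frac{2\bar s_1}{\log p}.
$$

The last inequality uses $r_1\le(\log p)^{-2}$ and $\bar s_1\ge\log^2p$. For small $c_0$, the effective dimension is therefore at most $\bar s_i\le s_i$.

Finally, $k|\tau_1|\le2c_0^2r_1\sqrt K\le2c_0^2B_1$ and $k|\tau_2|\le2c_0^2\bar s_2\lambda\le2c_0^2B_2$. So nuisance $i$ has $\ell_1$ norm at most $4/3+2c_0^2B_i\le B_i$.

**Step 4 (Indistinguishability).** Reveal all latent variables together with $V=(Y,D)'-aZ'\bar w$. The data are a fixed function of these variables. Under $P_{\bar w}$ they are independent standard normals. Under $P_w$ their covariance matrix changes only through $\operatorname{Cov}(V,U_{ij})=av_{ij}$.

Take two vertices $w,\tilde w$, with likelihood ratios $L,\tilde L$ relative to $P_{\bar w}$. The matrix $H\tilde H$ of Appendix B is block diagonal, with nonzero blocks $(v'\tilde v)aa'$ and $\|a\|_2^2\,v\tilde v'$. Let $J$ be the number of rows in which $w$ and $\tilde w$ agree, so that $v'\tilde v=J-k/q$. Then

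$$
\mathrm E_{\bar w}L\tilde L=(1-\|a\|_2^2\,v'\tilde v)^{-1}\le\exp(4c_0^2\lambda^2J). \tag{C.7}
$$

For independent uniform vertices, $J\sim\mathrm{Bin}(k,1/q)$. The divergence of the uniform mixture of $n$-fold products therefore obeys

$$
1+\chi^2\le\mathrm E\,p^{4c_0^2J}\le\exp\big(kp^{4c_0^2}/q\big)\le\exp\big(p^{4c_0^2-1/6}\big)\to1 .
$$

Le Cam's method gives $\mathcal R(\mathcal P)\ge c\Delta$. ∎

### C.3. Proof of Theorem 2

Take $k,a_\beta,a_\rho,w,v,\sigma^2$ from the preceding proof with $(s_\beta,s_\rho,B_\beta,B_\rho)=(s,\infty,2,2)$. Its hypotheses hold, because $r_\beta^2=s\lambda^2\le\lambda\le(\log p)^{-4}$ and $s\ge\log^2p$. Here $1/\lambda\le K\le2/\lambda$ and $a_\beta\le a_\rho$.

Use the bounded design and put $R=Z'v$, so that $|a_\rho R|\le2ka_\rho\le4c_0^2$. Given the latent variables, draw $D\in\{-1,1\}$ with mean $a_\rho R$. Then draw $V\in\{-1,1\}$ with mean $\theta_0D+a_\beta R$, where $\theta_0=-a_\beta a_\rho\|v\|_2^2$. Set $Y=V+a_\beta Z'\bar w$. Then $\mathrm E[Y\mid X]=b'\beta_0$, and

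$$
\beta_0=(\theta_0,\ a_\beta w),\qquad \rho_0=\sigma^{-2}(1,\,-a_\rho v).
$$

The stated bounds on $Y$, $b$, the propensity score and the $\ell_1$ norms hold for small $c_0$. Lemma 1 with $\pi=a_\rho v$ gives $s(\beta_0)\le s$, as in Step 3 above. At every vertex, $|\theta_0|\ge c\sqrt s\,\lambda^{3/2}$.

Under $\bar w$, the signs $D,V$ are uniform and independent of each other and of the latent variables. The likelihood ratio is

$$
L=(1+a_\rho RD)\{1+V(\theta_0D+a_\beta R)\}=1+a_\rho RD+a_\beta\sigma^2RV+a_\beta a_\rho(R^2-\mathrm ER^2)DV .
$$

For Rademacher sums, $\operatorname{Cov}(R^2,\tilde R^2)\le2(v'\tilde v)^2$. Using $|v'\tilde v|\le k$ and $2ka_\beta^2\le1$, we obtain

$$
\mathrm E_{\bar w}L\tilde L\le1+(a_\rho^2+a_\beta^2\sigma^4)\,v'\tilde v+a_\rho^2|v'\tilde v|\le1+3a_\rho^2J .
$$

So the bound in (C.7) holds, and the argument concludes as before. ∎

## Appendix D. Proofs for Section 4

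### D.1. A bound for the empirical Gram matrix

**Lemma 4 (Gram matrix deviations).** *Under SG, with probability at least $1-1/p$,*

$$
|u'(\hat G-G)t|\le C(\sqrt d\,\lambda+d\lambda^2)\quad\text{for all } d\ge1\text{ and }u,t\in\mathcal B_d, \tag{D.1}
$$

$$
|u'(\hat G-G)t|\le C\lambda\big(\|u\|_1\|t\|_G+\|u\|_G\|t\|_1+\lambda\|u\|_1\|t\|_1\big)\quad\text{for all }u,t. \tag{D.2}
$$

*Proof.* Almost surely $\hat G$ vanishes on the kernel of $G$. For $d\le p$ there are at most $p^{2d}$ pairs of supports of size $d$. On each pair, the supremum of the bilinear form is at most twice its maximum over $9^{2d}$ pairs of $1/4$-net points. Bernstein's inequality with $x=Cd\log p$, and a union bound over supports, net points and $d$, give (D.1). The case $d>p$ follows from $d=p$.

For (D.2), assume $\|u\|_G\|t\|_G>0$ and put

$$
x=\min\{\|u\|_1/\|u\|_G,\ \|t\|_1/\|t\|_G,\ 1/\lambda\}\ge1/\kappa .
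$$

Apply Maurey's argument independently to $u$ and $t$, with $d=\lceil x^2\rceil$. By (D.1), the left side of (D.2) is at most

$$
C\lambda x\big(\|u\|_G+\|u\|_1/x\big)\big(\|t\|_G+\|t\|_1/x\big)\le C\lambda\|u\|_1\|t\|_1/x .
$$

The definition of $x$ gives the claim. ∎

### D.2. Proof of Theorem 4

Let $\mathsf L_\nu(v)$ denote a minimizer of $h\mapsto\frac12\|v-h\|_G^2+\nu\|h\|_1$. The first-order conditions, and comparison with $h=v$, show that $h=\mathsf L_\nu(v)$ satisfies

$$
\|G(v-h)\|_\infty\le\nu,\qquad h'G(v-h)=\nu\|h\|_1,\qquad \|h\|_1\le\|v\|_1. \tag{D.3}
$$

In particular, $\|h\|_G^2+\|v-h\|_G^2\le\|v\|_G^2$.

**Step 1 (A short feasible vector).** Let $t_1=\mathsf L_\lambda(t_0)$ and $a=\|t_1\|_1$. By (D.3), $t_1-t_0\in S(t_0,\lambda)$. Hence $\|t_1\|_G\le\kappa$ and $\|t_1-t_0\|_G\le\kappa r_0$, so

$$
\lambda a=t_1'G(t_0-t_1)\le\kappa^2r_0\le\kappa^2. \tag{D.4}
$$

Each coordinate of $bb't_1-\xi$ has $\psi_1$ norm at most $C$ and mean at most $\lambda$ in absolute value. By Bernstein's inequality, $t_1$ is feasible in Definition 4 with probability at least $1-1/p$. We work on this event and on that of Lemma 4. Then $\|\hat t\|_1\le a\le\|t_0\|_1$.

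**Step 2 (Approximate population feasibility).** The vector $\zeta=\hat t-t_1$ has $\|\zeta\|_1\le2a$ and $\|\hat G\zeta\|_\infty\le2A\lambda$. By (D.2) and (D.4),

$$
|u'G\zeta|\le C\lambda\|u\|_1(1+\|\zeta\|_G)+C\lambda a\|u\|_G\quad\text{for all }u.
$$

Taking $u=\zeta$ gives $\|\zeta\|_G^2\le C(1+\|\zeta\|_G)$. So $\|\zeta\|_G$ and $\|\hat t\|_G$ are at most $C$.

Put $x=\lambda a/\kappa^2\in[0,1]$ and

$$
v=(1-x)\hat t-t_0=\zeta+(t_1-t_0)-x\hat t .
$$

For a constant $C_1\ge1$, it follows that

$$
|u'Gv|\le C_1\lambda\big(\|u\|_1+a\|u\|_G\big)\quad\text{for all }u. \tag{D.5}
$$

**Step 3 (Exact population feasibility).** Shrinking $\hat t$ has freed $\ell_1$ mass $xa$, which we spend on a correction. Let $\nu=(C_1+\kappa^2C_1^2)\lambda$ and $h=\mathsf L_\nu(v)$. By (D.3), and (D.5) with $u=h$,

$$
\|h\|_G^2+\kappa^2C_1^2\lambda\|h\|_1\le C_1\lambda a\|h\|_G .
$$

Therefore $\|h\|_G\le C_1\lambda a$ and $\|h\|_1\le\lambda a^2/\kappa^2=xa$.

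Set $\delta_1=v-h$ and $\delta_2=x\hat t+h$, so that $\hat t-t_0=\delta_1+\delta_2$. Then $\|G\delta_1\|_\infty\le\nu$ and

$$
\|t_0+\delta_1\|_1=\|(1-x)\hat t-h\|_1\le a\le\|t_0\|_1 .
$$

Thus $\delta_1\in S(t_0,\nu)\subset C\,S(t_0,\lambda)$. By (D.4), $\|\delta_2\|_G\le C\lambda a\le Cr_0$ and $\|\delta_2\|_1\le2xa\le Cr_0^2/\lambda$. Hence $\|\hat t-t_0\|_G\le C\sqrt{s(t_0)}\,\lambda$. Step 2 also bounds this norm by $C$. ∎

### D.3. Proof of Lemma 2

We work in the span of $b_1,\dots,b_p$ in $L^2(P)$. The set

$$
\mathcal K=\{b'\delta:\|t+\delta\|_1\le\|t\|_1\}
$$

is a polytope containing $0$. Its vertices are among the points $\pm\|t\|_1b_j-b't$. Let $\ell=2\lceil\log(p+1)\rceil\le3\log p$, and define the smooth function

$$
\Psi(f)=\Big(\lambda^\ell+\sum_j\langle f,b_j\rangle^\ell\Big)^{2/\ell}.
$$

Put $\mu(f)=\max\{\lambda,\max_j|\langle f,b_j\rangle|\}$, so that $\mu^2\le\Psi\le e\mu^2$. For $f\in\mathcal K$, convexity shows that $\lambda f/\mu(f)$ belongs to $b'S(t,\lambda)$. Hence

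$$
\|f\|^2\le s\,\Psi(f)\qquad(f\in\mathcal K). \tag{D.6}
$$

For any orthonormal vectors $h_1,\dots,h_d$, differentiation and Hölder's inequality give

$$
\sum_{i\le d}\partial^2_{h_i}\Psi(f)\le2(\ell-1)\Psi(f)^{1-\ell/2}\sum_j\langle f,b_j\rangle^{\ell-2}\|b_j\|^2\le2\ell\kappa^2p^{2/\ell}\le2e\kappa^2\ell. \tag{D.7}
$$

Fix $\tau>0$. Let $f_\pm$ maximize over $\mathcal K$ the function

$$
\Phi_\pm(f)=\pm\langle b'z,f\rangle+\tau\{\|f\|^2-2s\Psi(f)\}.
$$

Each maximizer lies in the relative interior of a face, of dimension $d$ say. The Laplacian of $\Phi_\pm$ along that face is nonpositive at the maximizer. By (D.7), this forces $d\le2e\kappa^2s\ell$.

By Carathéodory's theorem, each maximizer is a convex combination of at most $2e\kappa^2s\ell+1$ vertices. Therefore $f_+-f_-=b'u$ for some $u$ with $\|u\|_0\le k$.

Now let $\delta\in S(t,\lambda)$. We have $\Phi_+(b'\delta)\ge z'G\delta-2e\tau s\lambda^2$ and $\Phi_-(0)=-2\tau s\lambda^2$. By (D.6), $\Phi_\pm(f_\pm)\le\pm\langle b'z,f_\pm\rangle-\tau\|f_\pm\|^2$. Adding the two optimality inequalities gives

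$$
z'G\delta\le z'Gu-\frac\tau2\|u\|_G^2+8\tau s\lambda^2\le\frac{\|z\|_{(k)}^2}{2\tau}+8\tau s\lambda^2 .
$$

Take the infimum over $\tau$, and then repeat with $-z$. ∎

### D.4. Proof of Lemma 3

If $\sqrt k\lambda>c_1$, the claim follows from $\|t_0\|_{(k)}\le\kappa$. Otherwise, condition on a first fold satisfying (D.1). For small $c_1$, the forms $u'\hat Gu$ and $u'Gu$ agree within a factor of $2$ on $k$-sparse vectors. Hence

$$
\max_{u\in\mathcal U}\|u\|_G\le2,\qquad \|z\|_{(k)}\le4\max_{u\in\mathcal U}u'Gz,\qquad \log|\mathcal U|\le\Lambda\le N .
$$

**Step 1 (Increments).** Let $\mathrm E_i$ denote expectation given the observations preceding the $i$th. Put $g_i=Q_{i+1}-Q_i$ and $\sigma_i^2=1+\|v_i-t_0\|_G^2$. Then $\bar g_i:=\mathrm E_ig_i=G(t_0-v_i)$. For $u\in\mathcal U$, the conditional $\psi_1$ norm of $u'g_i$ is at most $C\sigma_i$.

Deterministically, $\|v_i\|_G\le2N\eta/\Lambda=2c_2^2/\eta$, so $\eta\sigma_i\le Cc_2$. For small $c_2$, it follows that

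$$
\mathrm E_i\exp\{\pm\eta u'(g_i-\bar g_i)\}\le\exp(C\eta^2\sigma_i^2)\qquad(u\in\mathcal U). \tag{D.8}
$$

**Step 2 (A potential).** Define

$$
\Phi_i=\log\sum_{u\in\mathcal U}e^{\eta u'Q_i}+\frac\Lambda2\|v_i-t_0\|_G^2 .
$$

The first term is nonnegative because $\mathcal U=-\mathcal U$. Therefore $\sigma_i^2\le1+2\Phi_i/\Lambda$.

Apply Jensen's inequality, then (D.8), and then Hoeffding's lemma with $|u'\bar g_i|\le2\sigma_i$. The conditional expected increase of the first term is at most $\eta u_i'\bar g_i+C\eta^2\sigma_i^2$. The second term increases by exactly $-\eta u_i'\bar g_i+\eta^2\|u_i\|_G^2/(2\Lambda)$. The linear terms cancel, leaving

$$
\mathrm E_i\Phi_{i+1}-\Phi_i\le C\eta^2\sigma_i^2\le\frac CN(\Lambda+\Phi_i).
$$

Since $\Phi_1\le C\Lambda$, iteration gives $\mathrm E\Phi_i\le C\Lambda$ for all $i\le N+1$. Consequently,

$$
\mathrm E\sigma_i^2\le C,\qquad \mathrm E\|\tilde t\|_G^2\le C,\qquad \mathrm E\max_{u\in\mathcal U}u'Q_{N+1}\le C\Lambda/\eta .
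$$

**Step 3 (From sample to population).** We have $NG(t_0-\tilde t)=Q_{N+1}+M$, where $M=\sum_i(\bar g_i-g_i)$. By (D.8), $\exp(\eta u'M-C\eta^2\sum_i\sigma_i^2)$ has mean at most one for each $u\in\mathcal U$. Summing over $u$ and applying Jensen's inequality gives

$$
\eta\,\mathrm E\max_{u\in\mathcal U}u'M\le\Lambda+C\eta^2N\le C\Lambda .
$$

Therefore $\mathrm E\|\tilde t-t_0\|_{(k)}\le C\Lambda/(N\eta)\le C\sqrt k\lambda$. ∎

### D.5. Proof of Theorem 3

For $(\beta,\rho)$ computed from the first two folds, the conditional mean of $\hat\theta(\beta,\rho)$ is

$$
\theta_0-(\rho-\rho_0)'G(\beta-\beta_0).
$$

By SG, its conditional standard deviation is at most $C(1+\|\beta\|_G)(1+\|\rho\|_G)/\sqrt n$. Theorem 4, Lemma 3 and Markov's inequality bound these norms by a constant at any fixed confidence level. By Chebyshev's inequality, it remains to bound the bias.

(i) By (2.1) and Theorem 4, $\|\hat\beta-\beta_0\|_G\le Cr_\beta$ and $\|\hat\rho-\rho_0\|_G\le Cr_\rho$. Apply the Cauchy–Schwarz inequality.

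(ii) If $r_\beta=1$, the bias is at most $C$, which suffices. Otherwise $s:=2r_\beta^2/\lambda^2\ge\max\{1,s(\beta_0)\}$. Write $\hat\beta-\beta_0=\delta_1+\delta_2$ as in Theorem 4, and put $z=\tilde\rho-\rho_0$. Lemma 2 gives $|z'G\delta_1|\le C\sqrt s\lambda\|z\|_{(k)}$. Maurey's argument and $k\ge s$ give

$$
|z'G\delta_2|\le\big(\|\delta_2\|_G+\kappa\|\delta_2\|_1/\sqrt k\big)\|z\|_{(k)}\le C\sqrt s\lambda\|z\|_{(k)} .
$$

By Lemma 3 and Markov's inequality, the bias is at most $C\sqrt{sk}\,\lambda^2\le C\sqrt{\log p}\,r_\beta^2$.

(iii) The bias is at most $\|\hat\beta-\beta_0\|_1\|G(\tilde\rho-\rho_0)\|_\infty\le2B_\beta\kappa\|\tilde\rho-\rho_0\|_{(1)}$. Apply Lemma 3 and Markov's inequality.

These arguments are symmetric in the two nuisances. Choosing the estimator with the smallest bound gives $\mathcal R(\mathcal P)\le C(n^{-1/2}+\Delta)$. Theorem 1 gives the reverse inequality. ∎

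### D.6. Proofs of Corollaries 1 and 2

For Corollary 1, label the rates so that $r_1\le r_2$. For large $n$ we have $r_2^2\le B\lambda\le(\log p)^{-4}$, so Theorem 3 applies. The third term of $\Delta$ is at least $r_1r_2$. If the second term is smaller than $r_1r_2$, then $r_1<r_2/\sqrt{\log p}$, and hence

$$
r_1r_2\le B\lambda/\sqrt{\log p}=B/\sqrt n .
$$

In all cases $\Delta\le r_1r_2\le\Delta+B/\sqrt n$.

For Corollary 2, sufficiency follows from the upper bound and $\Delta\le s_\beta\log^{3/2}p/n$. For necessity, put $T=\min\{s_\beta\log^{3/2}p/\sqrt n,\ \log p\}$. When $T\ge1$, the model $\mathcal P$ contains the model with parameters $(T\sqrt n/\log^{3/2}p,\ \infty,\ 2,\ 2)$. In that model $r_\beta^2=T\lambda/\log p$ and $r_\rho^2=2\lambda$. Corollary 1 gives $\sqrt n\,\mathcal R(\mathcal P)\ge c\sqrt T$, so $T$ must remain bounded. ∎
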